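# "Theory of Preferences" Is Asymptotically Minimax in Novel Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A first mover faces games formed by placing outcomes, drawn uniformly from a set of $N$, on a fixed tree. He learns from $M$ examples of his opponents' fixed behavior. We ask how attributing preferences compares with all other ways of learning, under any *theory* of the opponents, meaning any class of behaviors closed under relabeling and deletion of outcomes. We construct one strategy that attributes a slowly growing committee of transitive preferences and learns how these are aggregated. It is asymptotically minimax for every theory whenever $M\to\infty$ and $M=o(N^2)$: for each $\delta>0$, its worst-case regret is asymptotically no greater than that of the best strategy designed for the theory and given $(1-\delta)M$ examples. Conversely, a deterministic theory can be learned with small error from $o(N^2)$ examples only if its behaviors are approximately those of a bounded committee. For any theory and all but finitely many error tolerances, the number of examples needed is bounded or has the order of an integer power of $N$.

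## 1. Introduction

To have a *theory of mind* is to explain what others do by states that cannot be observed, such as what they want. Robalino and Robson (2016) call the attribution of wants *theory of preferences*. They argue that it evolved because it carries knowledge from old games into new ones.

Kimbrough, Robalino, and Robson (2017), henceforth KRR, measure this advantage. In their model, four of $N$ outcomes are placed at random on a two-stage tree, and the first mover learns from examples of a rational opponent's play. A naive strategy, which treats games separately, needs on the order of $N^4$ examples. A *ToP* strategy, which remembers pairwise choices, needs $N^2$. A *ToP\** strategy, which attributes a transitive preference, needs $N$.

This leaves the evolutionary argument incomplete in two respects. First, natural selection is not confined to three strategies. It might find a rule that exploits regularities in behavior without attributing anything. Second, the opponent is assumed to be exactly what the winning strategy takes her to be. Actual opponents make mistakes, respond to foregone outcomes, and violate transitivity. Why should preferences be the right thing to attribute to them?

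We answer this question in KRR's sampling model, where games are drawn uniformly and the opponents' behavior is fixed. We allow any finite tree in which the learner moves once, at the root, and we allow every learning strategy. The opponents may conform to any *theory*, meaning a class of possibly random behaviors closed under relabeling and deletion of outcomes. Strategies are compared by their worst-case regret over the theory.

Our main result (Proposition 1) concerns environments so novel that most pairs of outcomes have never appeared together, so that $M=o(N^2)$. We construct a single strategy that attributes to the opponents a committee of transitive preferences, whose size may grow as slowly as we please. For every theory, as $M\to\infty$, it does as well as the best strategy designed for that theory, provided it has an arbitrarily small additional fraction of examples. The comparison thus covers the constant factor in the number of examples as well as its order. The theory itself need not mention preferences.

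We also classify the possible speeds of learning. Apart from finitely many error tolerances, only integer powers of $N$ occur (Proposition 2). For deterministic theories and small tolerances, the exponent is a combinatorial invariant. It can be computed whenever the theory is given by finitely many forbidden patterns (Proposition 3). This yields a converse to KRR's result. If *any* strategy learns a deterministic theory with small error from $o(N^2)$ examples, then the opponents behave, in nearly all games, like a bounded committee with transitive preferences (Corollary 1).

### 1.1. Related Literature

What was previously known about the link between rationality and learnability? Kalai (2003) shows that rational choice can be learned from linearly many examples, and asks how far learnability can replace the hypothesis of rationality. Basu and Echenique (2020) study the learnability of particular decision theories. Corollary 1 answers a version of Kalai's question for uniformly drawn games.

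Our notion of a theory is in the spirit of Chambers, Echenique, and Shmaya (2014), who identify empirical content with universal axioms. Committees resemble the multiple rationales of Kalai, Rubinstein, and Spiegler (2002). We construct them by pairing orderings, as does McGarvey (1953).

In statistics, Chatterjee (2015) gives one estimator with good rates for many classes of matrices. Competing with someone who knows the truth up to relabeling is an idea from compound decision theory (Robbins, 1951). Our passage from cumulative relative entropy to forecast accuracy is the standard one, as in Yang and Barron (1999).

The closest mathematical work is Chernikov and Towsner (2020). They show that relations of bounded higher-arity VC dimension are approximated by combinations of relations of lower arity, with a converse when all measures are allowed. Part 2 of Proposition 3 is a version of their theorem, under a hypothesis that is necessary and sufficient for uniform sampling. Its counting step follows Chernikov, Palacín, and Takeuchi (2019). Terry (2024) and Sheats and Terry (2026) use related blow-up conditions to classify hereditary hypergraph properties by the size of their regular vertex partitions. Coregliano and Malliaris (2025) characterize when an array can be completed from a constant fraction of its entries.

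Three further ideas are borrowed. Describing an object by its relations to randomly chosen references comes from the theory of exchangeable arrays (Aldous, 1981). Our choice of the number of states is the entropy increment argument in Tao (2006). Obtaining a finite test from Ramsey theory follows Bodirsky, Pinsker, and Tsankov (2013).

The principal addition here is the optimality of one preference-attributing strategy for all theories at once. This includes the range in which $M$ is proportional to $N$, where the opponents' behavior generally cannot be estimated consistently.

## 2. Theoretical Considerations

Write $[n]=\{1,\dots,n\}$. Fix a finite tree whose terminal nodes are numbered $1,\dots,k$. Player 1 moves once, at the root, choosing from $A$, where $|A|\ge2$. All later moves belong to opponents. A *response* $b=(b_a)_{a\in A}$ lists the terminal node reached after each action. The set of responses is $B$, and $|B|\ge 2$.

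Given a set $Z$ of $N\ge k$ outcomes, a *game* $g=(g_1,\dots,g_k)$ assigns distinct outcomes to the terminal nodes. Let $G$ be the set of games. A *behavior* is a map $f:G\to\Delta(B)$. It is *pure* if each $f(g)$ is a single response.

**Definition 1:** *A theory $\mathcal T$ is a class of behaviors, with members on arbitrarily large finite outcome sets, that is closed under relabeling outcomes and under restriction to subsets of at least $k$ outcomes. It is pure if all its members are.*

Closure under restriction says that what the theory permits among some outcomes does not expand when others are added.

**Example 1.** On KRR's tree, $k=4$. The following are pure theories:

(i) Player 2 maximizes a strict transitive preference.

(ii) She has an arbitrary choice from each pair of outcomes.

(iii) Her choice in a subgame depends arbitrarily on its two outcomes and on the first outcome of the other subgame.

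(iv) Her response depends arbitrarily on the game.

Logit choice and random utility are also theories. So is backward induction by several opponents on a larger tree. ‖

Label the outcomes $1,\dots,N$ in increasing order of Player 1's strict preference, and let $\mathcal T_N$ be the members of $\mathcal T$ on this set. Let $\rho(g)$ be his ranking of the terminal nodes of $g$.

In the learning phase he sees $M$ independent *examples*. Each consists of a uniformly drawn game $g$ and a response drawn from $f(g)$. He then adopts a *plan* $\pi:G\to A$ and uses it in a fresh uniformly drawn game. A *strategy* maps examples to plans, possibly at random.

His loss is a fixed function $\ell(\rho(g),a,b)\in[0,1]$. The leading case is the *best response loss*, which is $0$ if $a$ is his best response to $b$ and $1$ otherwise. Write $\ell(\pi,f)$ for the expected loss of a plan and $\ell^*(f)$ for its minimum over all plans. The *regret* of $\pi$ is $\ell(\pi,f)-\ell^*(f)$. For pure behavior and the best response loss, this is KRR's probability of error.

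### 2.1. Strategies

**Definition 2:** *A committee plan of size $m$ is a plan for which there are $m$ strict transitive orderings of $Z$ such that the action in $g$ depends only on $\rho(g)$ and on how these orderings rank the terminal nodes of $g$.*

Best responding to a single attributed ordering is a committee plan of size one. In general, the rule that aggregates the orderings is unrestricted. It is convenient to work also with attributed states.

**Definition 3:** *An attribution of order $j$ with $q$ states is a map $s$ assigning an element of $[q]$ to each tuple of between $1$ and $j$ distinct outcomes. Write*

$$s(g)=\big(s(g_J)\big)_{J\subseteq[k],\ 1\le|J|\le j},\qquad \beta_q(g)=\big(\lceil qg_i/N\rceil\big)_{i\in[k]},$$

*where $g_J=(g_i)_{i\in J}$. A plan has order $j$, with $q$ states, if it is a function of $\rho(g)$, $\beta_q(g)$, and $s(g)$ for some such attribution.*

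Here $\beta_q$ records the quantiles of the outcomes in Player 1's own ranking. Order $0$ attributes nothing. Order $1$ attributes an attitude toward each outcome, order $2$ toward each pair, and order $k$ toward each game. Every plan of order $1$ with $q$ states is a committee plan of size $4q$ (Lemma 1 in Appendix A).

Our strategy uses the following prior, $Q_{K,q}$. For each of the $K$ quantile groups of Player 1's ranking, draw a distribution uniformly from $\Delta([q])$. Draw the states $s(z)$ of the outcomes in that group independently from it. For each element of $[q]^k$, draw a value of $F$ uniformly from $\Delta(B)$. All these distributions are drawn independently. The conjectured behavior is $g\mapsto F(s(g_1),\dots,s(g_k))$.

**Definition 4:** *Fix any function $m(M)\to\infty$ and let $p=\min\{M,\lfloor\sqrt{m(M)/2}\rfloor\}$. The strategy $\sigma^*$ sets aside the last $\lceil\sqrt M\rceil$ examples. From the remaining $M'$ it forms the following candidates.*

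*1) For each $q\le p$, the fitted plan $\pi_q$ has the least loss on these examples among plans of order $1$ with $q$ states.*

*2) For each $K,q\le p$, the Bayesian plan $\pi_{K,q}$ is obtained by choosing $t$ uniformly from $\{M'-\lceil M'/K\rceil,\dots,M'-1\}$, updating $Q_{K,q}$ on the first $t$ examples, and drawing $K$ behaviors independently from the posterior. The plan minimizes expected loss against their average, breaking ties by a fixed order on $A$.*

*It adopts the candidate with the least loss on the examples set aside. If $p<2$ or $M'=0$, it adopts a constant plan.*

No theory enters this definition.

### 2.2. Learning

**Definition 5:** *Given $\mathcal T$, let $R_\sigma(N,M)$ be the supremum over $f\in\mathcal T_N$ of the expected regret of $\sigma$ after $M$ examples. Let $R(N,M)=\inf_\sigma R_\sigma(N,M)$. For $\varepsilon>0$, let $M^*(N,\varepsilon)$ be the least $M$ with $R(N,M)\le\varepsilon$.*

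The infimum is over all strategies, including those designed with full knowledge of $\mathcal T$. The main result is proved in Appendix A.

**Proposition 1:** *The strategy $\sigma^*$ always adopts a committee plan of size at most $m(M)$. For every theory, every $\delta\in(0,1)$, and every sequence of pairs $(N,M)$ with $M\to\infty$ and $M/N^2\to0$,*

$$\limsup\ \Big[R_{\sigma^*}(N,M)-R\big(N,\lfloor(1-\delta)M\rfloor\big)\Big]\le0 .$$

Against a rational opponent, then, $\sigma^*$ matches the best *ToP\** strategy without presuming rationality. Under any other theory, it matches whatever strategy is best there.

To see why preferences play this role, fix a few reference outcomes. Record, for each outcome $z$, how the opponents respond to games made from $z$ and the references. This record is a state of $z$. Now there are on the order of $N^2$ games of which no two share more than one outcome. A history of length $o(N^2)$ says almost nothing about a typical one of these games, once the responses to the preceding ones are known. But those responses involve the outcomes of the game one at a time, so they are records of just this kind. When $M$ is proportional to $N$ the states cannot be learned accurately, and the proof must also show that the Bayesian plans handle the remaining uncertainty optimally.

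The same reasoning classifies all speeds of learning. Let $r_j(q,N)$ be the supremum over $f\in\mathcal T_N$ of the least regret of a plan of order $j$ with $q$ states, and set

$$r_j=\inf_q\ \limsup_{N\to\infty}\ r_j(q,N).$$

**Proposition 2:** *For every theory, $r_0\ge r_1\ge\dots\ge r_k=0$, and the following hold for $\varepsilon>0$.*

*1) If $\varepsilon>r_j$, then $M^*(N,\varepsilon)=O(N^j)$ as $N\to\infty$. This is achieved by fitting plans of order $j$ with a fixed number of states.*

*2) If $\varepsilon<r_j$, then $M^*(N,\varepsilon)\ge c\,(r_j-\varepsilon)^2N^{j+1}$ for every $N\ge k$, where $c>0$ depends only on the tree.*

*In particular, $M^*(N,\varepsilon)$ has order exactly $N^j$ whenever $r_j<\varepsilon<r_{j-1}$.*

For pure theories, the exponent can be read from the patterns that the theory permits. On the outcome set $[k]\times[n]$, call $((1,v_1),\dots,(k,v_k))$ the *transversal game* indexed by $v\in[n]^k$.

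**Definition 6:** *A pure theory is free on a nonempty set $J\subseteq[k]$ if there are responses $b\ne b'$ with the following property. For every $n$ and every $P\subseteq[n]^J$, some behavior in the theory responds to each transversal game $v$ with $b$ if $v_J\in P$, and with $b'$ otherwise. The degree $d$ of the theory is the largest size of such a set $J$, or $0$ if there is none.*

**Proposition 3:** *Consider a pure theory of degree $d$ and the best response loss. Let $\varepsilon_0=1/(2k^k)$.*

*1) If $j\ge d$ then $r_j=0$, and if $j<d$ then $r_j\ge\varepsilon_0$. Hence, for $0<\varepsilon<\varepsilon_0$, $M^*(N,\varepsilon)$ has order $N^d$ (and is bounded if $d=0$).*

*2) For every $\varepsilon>0$ there is a $q$ such that, for all large $N$, each $f\in\mathcal T_N$ agrees in all but a fraction $\varepsilon$ of games with a function of $s(g)$, for some attribution $s$ of order $d$ with $q$ states.*

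*3) For each $j\in[k]$ there is a finite list of theories, depending only on the tree, such that $d\ge j$ if and only if $\mathcal T$ contains one of them. If $\mathcal T$ consists of all pure behaviors that avoid a given finite list of restrictions, up to relabeling, then $d$ can be computed from that list.*

**Corollary 1:** *For a pure theory and the best response loss, the following are equivalent.*

*a) $M^*(N,\varepsilon)=o(N^2)$ for some $\varepsilon\in(0,\varepsilon_0)$.*

*b) $M^*(N,\varepsilon)=O(N)$ for every $\varepsilon>0$.*

*c) For every $\varepsilon>0$ there is an $m$ such that, for all large $N$, each $f\in\mathcal T_N$ agrees in all but a fraction $\varepsilon$ of games with a function of how $m$ strict transitive orderings rank the terminal nodes. The orderings and the function may depend on $f$.*

These results are proved in Appendices B and C.

**Example 2.** The four theories in Example 1 are free on $\{1\}$, $\{1,2\}$, $\{1,2,3\}$, and $\{1,2,3,4\}$, respectively. The first satisfies (c), and the others admit exact plans of orders $2$, $3$, and $4$. Their degrees are therefore $1,2,3,4$. KRR's three rates, together with $N^3$ and the bounded case, exhaust the possibilities for pure theories on their tree at small tolerances. ‖

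Theory (ii) also shows that Proposition 1 cannot be extended to $M=O(N^2)$. A large multiple of $N^2$ examples makes $R$ small. But if $m$ grows slowly, there are at most $(N!)^m|A|^{(k!)^{m+1}}=e^{o(N^2)}$ committee plans. When $k$ divides $N$, the counting argument in Appendix C then gives a behavior against which all of them have regret at least $\varepsilon_0-o(1)$.

## 3. Conclusions

The advantage of theory of preferences does not depend on the choice of rivals or on the rationality of opponents. When games are drawn uniformly and most pairs of outcomes are new, one preference-attributing strategy is asymptotically minimax for every theory. Among pure theories, only those that admit such an attribution approximately can be learned with small error in this range.

The results have limits. They concern committees with unrestricted aggregation rules, so they do not single out the maximization of one ordering. Convergence in Proposition 1 may be very slow, and we make no claim that $\sigma^*$ can be computed efficiently. The opponents do not adjust their behavior to influence the learner. Finally, we do not determine the best constants when $M$ has order $N^j$ with $j\ge2$.

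## References

[1] **David J. Aldous** (**1981**): Representations for Partially Exchangeable Arrays of Random Variables. *Journal of Multivariate Analysis*, 11(4), 581–598.

[2] **Pathikrit Basu & Federico Echenique** (**2020**): On the Falsifiability and Learnability of Decision Theories. *Theoretical Economics*, 15(4), 1279–1305.

[3] **Manuel Bodirsky, Michael Pinsker & Todor Tsankov** (**2013**): Decidability of Definability. *Journal of Symbolic Logic*, 78(4), 1036–1054.

[4] **Christopher P. Chambers, Federico Echenique & Eran Shmaya** (**2014**): The Axiomatic Structure of Empirical Content. *American Economic Review*, 104(8), 2303–2319.

[5] **Sourav Chatterjee** (**2015**): Matrix Estimation by Universal Singular Value Thresholding. *Annals of Statistics*, 43(1), 177–214.

[6] **Artem Chernikov, Daniel Palacín & Kota Takeuchi** (**2019**): On $n$-Dependence. *Notre Dame Journal of Formal Logic*, 60(2), 195–214.

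[7] **Artem Chernikov & Henry Towsner** (**2020**): Hypergraph Regularity and Higher Arity VC-Dimension. arXiv:2010.00726.

[8] **Leonardo N. Coregliano & Maryanthe Malliaris** (**2025**): Sample Completion, Structured Correlation, and Netflix Problems. arXiv:2509.20404.

[9] **Paul Erdős** (**1964**): On Extremal Problems of Graphs and Generalized Graphs. *Israel Journal of Mathematics*, 2, 183–190.

[10] **Gil Kalai** (**2003**): Learnability and Rationality of Choice. *Journal of Economic Theory*, 113, 104–117.

[11] **Gil Kalai, Ariel Rubinstein & Ran Spiegler** (**2002**): Rationalizing Choice Functions by Multiple Rationales. *Econometrica*, 70(6), 2481–2488.

[12] **Erik O. Kimbrough, Nikolaus Robalino & Arthur J. Robson** (**2017**): Applying "Theory of Mind": Theory and Experiments. *Games and Economic Behavior*, 106, 209–226.

[13] **David C. McGarvey** (**1953**): A Theorem on the Construction of Voting Paradoxes. *Econometrica*, 21(4), 608–610.

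[14] **Balas K. Natarajan** (**1989**): On Learning Sets and Functions. *Machine Learning*, 4(1), 67–97.

[15] **Jaroslav Nešetřil & Vojtěch Rödl** (**1977**): Partitions of Finite Relational and Set Systems. *Journal of Combinatorial Theory, Series A*, 22(3), 289–312.

[16] **Nikolaus Robalino & Arthur J. Robson** (**2016**): The Evolution of Strategic Sophistication. *American Economic Review*, 106(4), 1046–1072.

[17] **Herbert Robbins** (**1951**): Asymptotically Subminimax Solutions of Compound Statistical Decision Problems. *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

[18] **H. Sheats & C. Terry** (**2026**): On the Growth of Weak Regular Partitions in $k$-Uniform Hypergraphs. arXiv:2611.01203.

[19] **Terence Tao** (**2006**): Szemerédi's Regularity Lemma Revisited. *Contributions to Discrete Mathematics*, 1(1), 8–28.

[20] **C. Terry** (**2024**): Growth of Regular Partitions 2: Weak Regularity. arXiv:2404.01293.

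[21] **Yuhong Yang & Andrew Barron** (**1999**): Information-Theoretic Determination of Minimax Rates of Convergence. *Annals of Statistics*, 27(5), 1564–1599.

## Appendices

## A. Proof of Proposition 1

We write $H$ for entropy, $I$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. Pinsker's inequality is $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

Lemmas 1–3 are preliminary. Lemma 4 handles $M/N\to\infty$, and Lemmas 5 and 6 handle bounded $M/N$.

**Lemma 1:** *For every $s:Z\to[q]$ there are $2q$ strict transitive orderings whose rankings of any two distinct outcomes determine the states of both.*

*Proof.* Fix a base ordering. For each state $i$, let $\succ_i$ put the outcomes in state $i$ on top, in base order. Let $\succ_i'$ put them at the bottom, in reverse base order. Both use the base order on the other outcomes. These two orderings disagree on $\{y,z\}$ exactly when $y$ or $z$ has state $i$. If just one index shows disagreement, both outcomes have that state. If two indices do, and $i$ is one of them, the outcome preferred by $\succ_i$ has state $i$. ∎

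Applying this to $s$ and to the quantiles shows that $\pi_q$ is a committee plan of size $4q$. Applying it to each posterior draw shows that $\pi_{K,q}$ is one of size $2Kq$. For $p\ge 2$ both sizes are at most $2p^2\le m(M)$, which proves the first assertion of Proposition 1.

**Lemma 2:** *Let $\hat\pi$ have the least loss on $M$ examples in a finite set of plans $\Pi$ that is independent of these examples. Then, given $\Pi$,*

$$\mathbb E\,\ell(\hat\pi,f)\le\min_{\pi\in\Pi}\ell(\pi,f)+\sqrt{\ln|\Pi|/(2M)}.$$

*For the plans of order $j$ with a fixed number of states, $\ln|\Pi|=O(N^j)$.*

*Proof.* The expected excess is at most the expected maximum, over $\Pi$, of true loss minus empirical loss. Hoeffding's maximal inequality gives the bound. There are at most $q^{jN^j}$ attributions, and the number of functions of $(\rho(g),\beta_q(g),s(g))$ is bounded independently of $N$. ∎

For $j<k\le n$, a *$j$-packing* of $[n]$ is a list $\gamma_1,\dots,\gamma_L$ of $k$-subsets, any two of which share at most $j$ elements. We regard each as an increasing tuple. A given $k$-set shares more than $j$ elements with at most $\binom{k}{j+1}\binom{n-j-1}{k-j-1}$ such sets, itself included. Greedy selection therefore gives a $j$-packing with

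$$L\ \ge\ \binom{n}{j+1}\Big/\binom{k}{j+1}^2\ \ge\ 2^{-k}(n/k)^{j+1}.\tag{1}$$

Fix such a packing and a behavior $f$ on $[N]$, where $N\ge n$. Let $x=(x_1,\dots,x_n)$ be a uniform sample of distinct outcomes, and let $\rho(x)$ list their ranks within the sample. Given $x$, draw $X_l$ from $f(x_{\gamma_l})$, independently for each $l$. Write $X_{<l}=(X_1,\dots,X_{l-1})$.

**Lemma 3:** *Fix $l$. Let $g$ be a uniform game and draw $b$ from $f(g)$. There is a random variable $\omega$, independent of $(g,b)$, with associated attributions $s_\omega$ of order $j$ with $|B|^L$ states and functions $\chi_\omega$, such that the following holds. For every $q$ there are functions $\varphi_\omega$ for which the laws of*

$$\big(\rho(x),\,X_{<l},\,x_{\gamma_l},\,X_l\big)\quad\text{and}\quad\big(\varphi_\omega(\beta_q(g)),\,\chi_\omega(s_\omega(g)),\,g,\,b\big)$$

*are within $n^2(1/q+1/N)$ in total variation.*

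*Proof.* Let $\omega=(y,\tilde f)$. The references $y_i$, for $i\notin\gamma_l$, are independent uniform outcomes. Independently, the pure behavior $\tilde f$ is obtained by drawing a response from $f$ independently in each game. Extend $\tilde f$ arbitrarily to tuples with repetitions. Let $x'$ have $g$ in the positions $\gamma_l$ and $y$ elsewhere.

Conditional on having distinct entries, $x'$ is distributed as $x$, and the games $x'_{\gamma_i}$ are distinct. Under this condition, $\big(x',(\tilde f(x'_{\gamma_i}))_{i<l},b\big)$ has the law of $(x,X_{<l},X_l)$.

Given $\omega$, each $\tilde f(x'_{\gamma_i})$ with $i<l$ is a function of a subtuple $g_J$ with $|J|\le j$. Let the state of a tuple list the values, at that tuple, of all these functions that have its number of arguments. At most $|B|^L$ states are needed, and $s_\omega(g)$ determines $(\tilde f(x'_{\gamma_i}))_{i<l}$.

If the entries of $x'$ lie in different $q$-quantile groups, they are distinct, and $\rho(x')$ is determined by $y$ and $\beta_q(g)$. Two given entries share a group with probability at most $1/q+1/N$. Removing the conditioning, and replacing $\rho(x')$ by a function of $y$ and $\beta_q(g)$, therefore each cost at most $\binom n2(1/q+1/N)$. ∎

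**Lemma 4:** *For every theory, every $j<k\le n$, and every $M$, with $L$ as in (1),*

$$r_j\le R(n,M)+\sqrt{M\ln|B|/(2L)}.$$

*Proof.* Take any strategy $\sigma$ for $n$ outcomes and any $f\in\mathcal T_N$, where $N\ge n$. Draw $x$ and the $X_l$ as above. Let $Y$ be the set of sampled outcomes. Restricting $f$ to $Y$, and relabeling by rank, gives $f_Y\in\mathcal T_n$.

Run $\sigma$ against $f_Y$, using fresh randomness. Let $U$ consist of its $M$ example games and its own randomization, and let $T\in B^M$ be the responses it sees. Then $U$ is independent of $(x,X_1,\dots,X_L)$.

The ranks $\rho(x)$ are uniform and independent of $(Y,U,T)$. Hence $x_{\gamma_l}$, relabeled by rank, is a fresh uniform game for $\sigma$. Also $\mathbb E\,\ell^*(f_Y)=\ell^*(f)$. For each $l$, the expected loss of $\sigma$ in this game, against $X_l$, is thus at most $\ell^*(f)+R_\sigma(n,M)$.

By the chain rule,

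$$\sum_{l=1}^L I\big(T;X_l\mid U,\rho(x),X_{<l}\big)\le H(T)\le M\ln|B|.$$

Choose $l$ whose term is at most $M\ln|B|/L$. Replace $T$ by a new draw from its conditional law given $(U,\rho(x),X_{<l})$. By Pinsker's inequality, this raises the expected loss by at most $\sqrt{M\ln|B|/(2L)}$.

The action now depends only on $(\rho(x),X_{<l})$ and on independent randomness. Fix that randomness at a value which does at least as well as the average. For $q\ge|B|^L$, apply Lemma 3 and fix $\omega$ in the same way. We obtain a plan of order $j$ with $q$ states whose regret against $f$ is at most

$$R_\sigma(n,M)+\sqrt{M\ln|B|/(2L)}+n^2(1/q+1/N).$$

Take the supremum over $f$, let $N\to\infty$ and then $q\to\infty$, and take the infimum over $\sigma$. ∎

The next lemma says that a bounded amount of information per outcome predicts no better than a bounded number of states. For uniform $g$, and $b$ drawn from $f(g)$, define

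$$h_f(q)=\min_{s:[N]\to[q]}H\big(b\mid s(g_1),\dots,s(g_k)\big).$$

This is nonincreasing in $q$ and lies in $[0,\ln|B|]$. A permutation $\kappa$ of $[N]$ acts on games coordinatewise.

**Lemma 5:** *For all $C,\eta>0$ there are integers $\bar q(C,\eta)$ and $N_0$ with the following property. Let $f$ be any behavior on $[N]$, where $N\ge N_0$. Let $\kappa$ be a uniform permutation, and let $T$ be a finite-valued random variable with $I(T;\kappa)\le CN$. Draw $g$ uniformly and independently of $(T,\kappa)$, and then draw $b$ from $f(\kappa g)$. Then*

$$H(b\mid T,g)\ge h_f\big(\bar q(C,\eta)\big)-\eta.$$

*Proof.* By (1), we can fix $n$ and a $1$-packing of $[n]$ with $(4C+1)n/L\le\eta/2$. Set $\bar q=|B|^L$ and suppose $N\ge4n$.

Let $\lambda$ be an independent uniform permutation and put $T'=(T,\lambda)$. Then $\kappa\lambda$ is uniform and independent of $\lambda$, so $I(T';\kappa\lambda)=I(T;\kappa)$. Cut the list of values of $\kappa\lambda$ into consecutive blocks $x^1,x^2,\dots$ of length $n$. By the chain rule, one of the first $\lfloor N/(2n)\rfloor$ blocks satisfies $I(T';x^i\mid x^{<i})\le4Cn$. Since $in\le N/2$,

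$$I(x^{<i};x^i)=\sum_{u=0}^{n-1}\ln\frac{N-u}{N-(i-1)n-u}\le n\ln2 .$$

Thus $x=x^i$ is a uniform sample of distinct outcomes with $I(T';x)\le(4C+1)n$.

Draw $X_1,\dots,X_L$ from $x$ as before, using fresh randomness. We have $x_{\gamma_l}=\kappa g^l$, where $g^l$ is a function of $\lambda$ that is uniform and independent of $(T,\kappa)$. Hence $H(b\mid T,g)=H(X_l\mid T,g^l)\ge H(X_l\mid T')$. Summing over $l$ and using the data processing inequality,

$$L\,H(b\mid T,g)\ \ge\ H(X_1,\dots,X_L\mid T')\ \ge\ \sum_{l=1}^L H(X_l\mid X_{<l})-(4C+1)n .$$

Apply Lemma 3 with $q=N$. Entropy is uniformly continuous on a fixed finite alphabet, so

$$H(X_l\mid X_{<l})\ge H\big(b\mid\omega,s_\omega(g)\big)-o(1)\ge h_f(\bar q)-o(1)$$

as $N\to\infty$, uniformly in $f$. The lemma follows. ∎

**Lemma 6:** *For all $C$ and $K$ there is a $q$ with the following property. For every theory, as $N,M'\to\infty$ with $M'\le CN$, the expected regret of $\pi_{K,q}$ is at most*

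$$R\big(N,M'-\lceil M'/K\rceil\big)+\frac{2+\sqrt{|B|}+2k^2}{\sqrt K}+o(1),$$

*uniformly over $f\in\mathcal T_N$.*

*Proof.* We relabel $f$ at random, show that $Q_{K,q}$ forecasts almost as well as someone who knows the law of the relabeled behavior, and then remove the relabeling.

*Step 1: The number of states.* Let $\eta=K^{-3}$. Define $q_0=1$ and

$$q_{i+1}=\max\big\{q_i,\ \bar q\big(\ln(Kq_i)+C\ln|B|,\ \eta\big)\big\}.$$

Let $i^*=\lceil\ln|B|/\eta\rceil$ and $q=q_{i^*}$. None of these depends on $f$. Given $f$, there is an $i<i^*$ with $h_f(q_i)-h_f(q_{i+1})\le\eta$. Let $s$ attain $h=h_f(q_i)$, and let $F_0$ be the conditional law of $b$ given $s(g)$.

*Step 2: The entropy of the examples.* Let $\kappa$ be uniform among the permutations that preserve each of the $K$ quantile groups. Let $\mathbb P$ be the law of $\kappa$ and of $M'$ examples from the behavior $f^\kappa(g)=f(\kappa g)$. Each $f^\kappa$ belongs to $\mathcal T_N$. Write $\mathbf g$ and $\mathbf b$ for the lists of games and responses. We claim that, for large $N$,

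$$H(\mathbf b\mid\mathbf g,\,s\circ\kappa)\ge M'(h-2\eta).\tag{2}$$

Let $\bar s(z)$ consist of $s(z)$ and the quantile group of $z$. Under $\mathbb P$, conditioning on $s\circ\kappa$ is the same as conditioning on $\bar s\circ\kappa$. Given $\bar s\circ\kappa=\bar s\circ\kappa_0$, we have $\kappa=\kappa'\kappa_0$, where $\kappa'$ is uniform among the permutations preserving $\bar s$. This is also true if $\kappa$ is uniform among *all* permutations. Relabeling the uniform games by $\kappa_0$ shows that the conditional entropy of $\mathbf b$ does not depend on $\kappa_0$. We may therefore prove (2) with $\kappa$ uniform among all permutations, conditioning on $\bar s\circ\kappa$.

For each $t<M'$, let $T$ consist of $\bar s\circ\kappa$ and the first $t$ examples. The games are independent of $\kappa$, so $I(T;\kappa)\le N\ln(Kq_i)+CN\ln|B|$. By Lemma 5, the entropy of the next response, given $T$ and the next game, is at least $h_f(q_{i+1})-\eta\ge h-2\eta$. Later games are independent of all these variables. Summing over $t$ gives (2).

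*Step 3: Comparison with the prior.* Suppose a distribution on $u$ symbols is drawn uniformly, and then $n$ symbols are drawn independently from it. A sequence with $D$ distinct rearrangements has probability

$$\binom{n+u-1}{u-1}^{-1}D^{-1}\ \ge\ (n+1)^{-u}D^{-1}.$$

Any exchangeable law gives that sequence probability at most $1/D$.

Write $Q=Q_{K,q}$, and let $S$ list the states of the outcomes that appear in $\mathbf g$. Under $\mathbb P$, the state of $z$ is taken to be $s(\kappa z)$. These states are exchangeable within quantile groups and independent across groups. The preceding comparison therefore gives

$$\mathbb P(S\mid\mathbf g)\le(kM'+1)^{Kq}\,Q(S\mid\mathbf g).$$

Apply it also to the responses associated with each element of $[q]^k$. This shows that $Q(\mathbf b\mid S,\mathbf g)$ is at least $(M'+1)^{-|B|q^k}$ times the probability of $\mathbf b$ under independent draws from $F_0$. Since $\kappa g$ is uniform whenever $g$ is an example game,

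$$-\mathbb E_{\mathbb P}\ln Q(\mathbf b\mid S,\mathbf g)\le M'h+|B|q^k\ln(M'+1).$$

Moreover, $H(\mathbf b\mid S,\mathbf g)\ge M'(h-2\eta)$ by (2). The games have the same law under $\mathbb P$ and $Q$, and forgetting $S$ cannot increase relative entropy. Hence

$$\mathrm{KL}\big(\mathbb P_{\mathbf g,\mathbf b}\,\|\,Q_{\mathbf g,\mathbf b}\big)\le2\eta M'+(Kq+|B|q^k)\ln(kM'+1).\tag{3}$$

*Step 4: Forecasts and actions.* Let $\mathbb P_t(g)$ and $Q_t(g)$ be the two forecasts of the response to $g$ after $t$ examples. By the chain rule, the left side of (3) equals $\sum_{t<M'}\mathbb E\,\mathrm{KL}(\mathbb P_t(g)\|Q_t(g))$, with $g$ a fresh uniform game. For the random $t$ in Definition 4, Pinsker's inequality gives

$$\mathbb E\,\mathrm{TV}\big(\mathbb P_t(g),Q_t(g)\big)\le\sqrt{\eta K}+o(1)=1/K+o(1).$$

Let $\hat f$ be the average of the $K$ posterior draws. Given the examples and $t$, each coordinate of $\hat f(g)$ has variance at most $1/K$ times its mean. By the Cauchy–Schwarz inequality, $\mathbb E\,\mathrm{TV}(\hat f(g),Q_t(g))\le\frac12\sqrt{|B|/K}$.

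Optimizing against $\hat f(g)$ instead of $\mathbb P_t(g)$ costs at most twice the distance between them. Optimizing against $\mathbb P_t(g)$ minimizes average regret over $\kappa$, so it has average regret at most $R(N,t)$. Since $R$ is nonincreasing in the number of examples, the average regret of $\pi_{K,q}$ over $\kappa$ is at most

$$R\big(N,M'-\lceil M'/K\rceil\big)+2/K+\sqrt{|B|/K}+o(1).\tag{4}$$

*Step 5: Removing the relabeling.* The prior $Q$ is invariant under every $\kappa$ in the support of $\mathbb P$. We can thus couple learning from $f^\kappa$ with learning from $f$ so that the forecast and response at $g$ in the former equal those at $\kappa g$ in the latter. If the outcomes of $g$ lie in different quantile groups, then $\rho(g)=\rho(\kappa g)$, so the actions and losses also coincide. This condition fails with probability at most $k^2/K$. For the same reason, $|\ell^*(f^\kappa)-\ell^*(f)|\le k^2/K$. The expected regret against $f$ therefore exceeds (4) by at most $2k^2/K$. ∎

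We can now finish the proof of Proposition 1. There are at most $M^2+M$ candidates. By Lemma 2, the final selection has expected regret at most that of any given candidate plus $o(1)$, uniformly in $f$. Each fixed $\pi_q$ and $\pi_{K,q}$ is eventually a candidate. Note that $N\to\infty$. By passing to subsequences, it suffices to treat two cases.

Suppose first that $M\le CN$ for some $C$. If $K>1/\delta$, then eventually $M'-\lceil M'/K\rceil\ge(1-\delta)M$. Lemma 6 bounds the limit superior in Proposition 1 by $(2+\sqrt{|B|}+2k^2)/\sqrt K$. Let $K\to\infty$.

Suppose next that $M/N\to\infty$. By Lemma 2, $\pi_q$ has expected regret at most $r_1(q,N)+o(1)$ for each $q$. Hence $\limsup R_{\sigma^*}(N,M)\le r_1$. Since $M/N^2\to0$, Lemma 4 with $j=1$ and (1) give $\liminf R(N,\lfloor(1-\delta)M\rfloor)\ge r_1$. ∎

## B. Proof of Proposition 2

A plan of order $j$ is also a plan of order $j+1$, so the $r_j$ are nonincreasing. At order $k$, the state of a game can be an optimal action, so $r_k=0$.

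If $\varepsilon>r_j$, choose $q$ with $\limsup_N r_j(q,N)<\varepsilon$. By Lemma 2, a sufficiently large constant multiple of $N^j$ examples then suffices for all large $N$.

If $\varepsilon<r_j$ and $R(N,M)\le\varepsilon$, Lemma 4 gives $M\ge2L(r_j-\varepsilon)^2/\ln|B|$. By (1), $L\ge(2k)^{-k}N^{j+1}$. ∎

## C. Proofs of Proposition 3 and Corollary 1

Three published results are needed.

**Theorem 1 (Erdős, 1964):** *For all integers $e,n_0\ge1$ there is a $c>0$ such that any subset of $[n]^e$ containing no product of $e$ sets of size $n_0$ has $O(n^{e-c})$ elements.*

**Theorem 2 (Natarajan, 1989):** *Let $X$ be finite. Say that $\mathcal A\subseteq B^X$ shatters $X'\subseteq X$ if each point of $X'$ can be assigned two distinct values so that every selection from these pairs is the restriction of a member of $\mathcal A$. If no set with more than $D$ points is shattered, then $|\mathcal A|\le(|X||B|^2)^D$.*

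**Theorem 3 (Nešetřil and Rödl, 1977):** *Fix a finite relational language and a finite number of colors. For any finite linearly ordered structures $S_0$ and $S$, there is a finite linearly ordered structure $S'$ with the following property. Every coloring of the induced copies of $S_0$ in $S'$ is constant on those inside some induced copy of $S$.*

*Proof of part 2.* The claim is immediate if $d=k$, so suppose $d<k$. For each $J$ of size $d+1$ and each $b\neq b'$, some $P\subseteq[n_0]^J$ cannot be realized as in Definition 6. By closure under restriction, we can use a common $n_0$. Call the array equal to $b$ on $P$, and to $b'$ elsewhere, a *forbidden array* for $J$.

Take $f\in\mathcal T_N$, extended arbitrarily to tuples with repetitions. Draw independent uniform outcomes $y_{i,u}$, for $i\in[k]$ and $u\ge0$, and put

$$X_v=f(y_{1,v_1},\dots,y_{k,v_k}).$$

A *slice* is the array obtained by letting $v_J$ range over $\{0,\dots,n\}^J$, with the other coordinates fixed. Below, $o(1)$ refers to $N\to\infty$ with $n$ fixed, uniformly in $f$.

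Let $\theta$ be the probability that a given subgrid of a slice, of side $n_0$, displays a given forbidden array. Draw $n_0$ independent outcomes for each coordinate outside $J$. By Jensen's inequality, applied once for each such coordinate, all their combinations display the array with probability at least $\theta^{n_0^{k-|J|}}$. This event is impossible if the $kn_0$ outcomes involved are distinct. Its probability is thus at most $(kn_0)^2/N$, and so $\theta=o(1)$.

With probability $1-o(1)$, then, a slice belongs to the family $\mathcal A_n$ of arrays with no forbidden subgrid. If $\mathcal A_n$ shatters $D$ cells, at least $D/|B|^2$ of them are assigned the same pair of values. These cells cannot contain a subgrid of side $n_0$. Theorems 1 and 2 now give $\ln|\mathcal A_n|=O(n^{d+1-c}\ln n)$.

The entropy of a slice is at most $\ln|\mathcal A_n|+o(1)$. By symmetry, every cell has the same entropy conditional on the rest of the slice. By the chain rule, these conditional entropies sum to at most the entropy of the slice. Hence

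$$H(\text{cell}\mid\text{rest of slice})\le\eta(n)+o(1),\qquad\text{where }\lim_{n\to\infty}\eta(n)=0.\tag{5}$$

Let $W(l,n)$ list the $X_v$ for which $v\in\{0,\dots,n\}^k$ has at most $l$ zero coordinates. Suppose that $v$ has exactly $l>d$ zeros, and choose $J$ among them. For $n'\ge n$, all other cells of the slice through $v$ with range $\{0,\dots,n'\}^J$ belong to $W(l-1,n')$. By (5),

$$H\big(W(l,n)\mid W(l-1,n')\big)\le(n+1)^k\eta(n')+o(1).$$

Choose $0=n_k\le n_{k-1}\le\dots\le n_d$ successively so that $(n_l+1)^k\eta(n_{l-1})\le\varepsilon/(2k)$ for $d<l\le k$. Since $W(k,0)=X_{(0,\dots,0)}$, adding these inequalities gives

$$H\big(X_{(0,\dots,0)}\mid W(d,n_d)\big)\le\varepsilon/2+o(1).$$

Guessing the most likely value of a random variable errs with probability at most its entropy. So some function of $W(d,n_d)$ predicts $X_{(0,\dots,0)}$ with error at most $\varepsilon/2+o(1)$. Fix the references $y_{i,u}$, $u\ge1$, at values for which this bound still holds.

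Each entry of $W(d,n_d)$ is now a function of at most $d$ coordinates of $g=(y_{1,0},\dots,y_{k,0})$. As in Lemma 3, these functions define an attribution of order $d$ with $|B|^{(n_d+1)^k}$ states. Conditioning on the entries of $g$ being distinct changes the error by $o(1)$. ∎

*Proof of part 1.* Best responding to the approximation in part 2 is a plan of order $d$ with regret at most $\varepsilon$. Hence $r_d=0$.

Now let $j<d$, and let the theory be free on $J$, where $|J|=d$, with responses $b$ and $b'$. Choose $a$ with $b_a\ne b'_a$, and rank the terminal nodes with $b_a$ first and $b'_a$ last. Under this ranking, no action is a best response to both $b$ and $b'$. Take $N=kn$, and label $[k]\times[n]$ so that every transversal game has this ranking.

Draw $P\subseteq[n]^J$ uniformly. For a fixed plan, the fraction of transversal games in which it errs is an average of $n^d$ independent variables in $[0,1]$, each with mean at least $1/2$. By Hoeffding's inequality, this fraction is below $1/2-\theta$ with probability at most $\exp(-2\theta^2n^d)$.

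There are only $\exp(O(n^j))$ plans of order $j$ with $q$ states. For each $\theta>0$ and large $n$, some $P$ therefore makes all of them err in at least a fraction $1/2-\theta$ of transversal games. These games form at least a fraction $k^{-k}$ of $G$, so $r_j\ge\varepsilon_0$. Proposition 2 gives the order of $M^*$. ∎

*Proof of part 3.* Fix a nonempty $J\subseteq[k]$. A *frame* is a finite linearly ordered set in which each element has a tag in $[k]$, together with a set $P$ of tuples $(z_i)_{i\in J}$ in which $z_i$ has tag $i$. The *type* of a game on a frame records the order and tags of its entries, and which tuples of its entries belong to $P$. There are finitely many types. Call the game transversal if $g_i$ has tag $i$ for every $i$.

A *template* is a map $\tau$ from types to $B$ which, for some $b\ne b'$, assigns $b$ to transversal games with $g_J\in P$ and $b'$ to the other transversal games. There are finitely many templates. Each defines a behavior on every frame, and these behaviors form a theory $\mathcal E_\tau$ that is free on $J$. We show that $\mathcal T$ is free on $J$ if and only if it contains some $\mathcal E_\tau$. The "if" direction is immediate.

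Suppose $\mathcal T$ is free on $J$, and take any frame $S$. Apply Theorem 3 successively to the $k$-element substructures of $S$, with $|B|^{k!}$ colors. This gives a structure $S'$ such that any coloring of its $k$-subsets depends only on isomorphism type within some copy of $S$. Delete from $S'$ the elements without exactly one tag, and delete from its relation $P$ the wrongly tagged tuples. This affects no copy of $S$, so we may take $S'$ to be a frame.

By freeness and closure under restriction, some behavior in $\mathcal T$ on $S'$ responds to transversal games as a template requires. Color each $k$-subset by the responses to its $k!$ arrangements, listed according to the order on $S'$. On the resulting copy of $S$, the response depends only on the type of the game. Thus, for every frame, some template defines a behavior on it that belongs to $\mathcal T$.

If no $\mathcal E_\tau$ were contained in $\mathcal T$, each $\tau$ would fail on some frame $S_\tau$. Every template would then fail on the disjoint union of these finitely many frames, a contradiction.

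The required list consists of the $\mathcal E_\tau$ with $|J|\ge j$. Suppose $\mathcal T$ is defined by finitely many forbidden restrictions, each on at most $n$ outcomes. Then $\mathcal E_\tau\subseteq\mathcal T$ exactly when $\tau$ produces none of them on frames with at most $n$ elements. This is a finite check. ∎

*Proof of Corollary 1.* Condition (a) implies $d\le1$ by part 1 of Proposition 3. Part 2 and Lemma 1 then give (c).

Suppose (c) holds. Let the state of an outcome list its $q$-quantile in each of the $m$ orderings. These $q^m$ states determine all $m$ rankings, except in a fraction at most $mk^2/q$ of games. Best responding to the implied behavior shows that $r_1\le\varepsilon+mk^2/q$. Letting $q\to\infty$ and then $\varepsilon\to0$ gives $r_1=0$, and Proposition 2 gives (b). Finally, (b) implies (a). ∎
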